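\documentclass[journal,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\pase}{P_\text{ase}}
\newcommand{\A}{\mathcal A}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Edge-Channel Rates in a Four-Wave-Mixing Model with a Common Input Distribution: Pre-Log $1$ for Three Users and $3/4$ for Sufficiently Many}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agrell and Karlsson studied a memoryless, first-order model of four-wave mixing among three wavelengths. They showed that the achievable rate of an edge wavelength is unbounded in the power $P$ when all users share one input distribution, but left its growth open. We prove that this rate is within $o(1)$ of the interference-free capacity as $P\to\infty$ with the channel parameters fixed. We then extend the model to $K$ wavelengths. For every $K$, a common distribution gives each user at least $\frac34\log_2P-O(1)$ bit/symbol, with a constant independent of $K$. For every fixed $K\ge118\,100$, no common distribution does better for the edge user, whose rate is therefore $\frac34\log_2P+O(1)$. The converse follows from a trade-off, tight to within a constant for these $K$, between the rate of the edge user and the rate that the interferers' distribution would support on a linear channel.
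\end{abstract}

\section{Introduction}

On the additive white Gaussian noise (AWGN) channel with signal power $P$ and noise power $\pase$, the capacity is $\log_2(1+P/\pase)$. The factor that multiplies $\log_2P$ at high power, called the \emph{pre-log}, is thus one. In a wavelength-division multiplexed (WDM) fiber link, the Kerr effect adds interference that grows faster than the signal, and the classical rate estimates peak at a finite power \cite{mitra01,essiambre10}. These estimates are lower bounds. They do not tell whether a better modulation format could avoid the loss.

The answer depends on how the other users respond when one user changes format. Agrell and Karlsson \cite{agrell15} called such a rule a \emph{behavioral model} and compared three of them on a three-user channel with four-wave mixing (FWM). In their model (c), all users have the same input distribution, so any format that helps one user also shapes the interference that this user receives. They proved, using phase-shift keying (PSK), that the rate $C_1(P)$ of user 1 is nevertheless unbounded. PSK has a pre-log of at most $1/2$, whereas their upper bound is the AWGN capacity. They also left open what happens with more users.

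The closest results that we know of concern other nonlinear terms. Ghozlan and Kramer \cite{ghozlan} achieve pre-log one by interference focusing, in models with self- and cross-phase modulation from which FWM is omitted. Ramachandran \emph{et al.}\ \cite{rama21} and Ramachandran \cite{rama26} bound the capacity region of a perturbative cross-phase modulation model, with inner bounds based on time sharing. We are not aware of any earlier determination of the pre-log for the FWM model, or of any upper bound that separates it from one under model (c).

In this paper, we show that, under model (c) and with the channel parameters fixed,
\begin{align}\label{main}
C_1(P)=\begin{cases}
\log_2(1+P/\pase)-o(1), & K=3,\\[.5ex]
\frac34\log_2(P/\pase)+O(1), & K\ge K_0=118\,100,
\end{cases}
\end{align}
as $P\to\infty$, where $K$ is the number of users and user 1 is at the edge of the band. The first line closes the gap in \cite{agrell15} at high power. The second shows that, with enough users, FWM removes exactly one quarter of the pre-log, even after optimizing over all distributions. Its lower bound holds for all $K$. We have not optimized $K_0$, and we do not determine the pre-log for $4\le K<K_0$.

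The paper follows the plan of \cite{agrell15}. The channel, the behavioral models, and the rates are defined in Sec.~\ref{sec:system}--\ref{sec:info}. The converse is proved in Sec.~\ref{sec:upper}, and matching constellations are constructed in Sec.~\ref{sec:lower}. The bounds are compared in Sec.~\ref{sec:results}, and their scope is discussed in Sec.~\ref{sec:conc}.

We write $j=\sqrt{-1}$, $\Z[j]$ for the Gaussian integers, and $[x]$ for the element of $\Z[j]$ obtained by rounding both coordinates of $x$. Further, $\chi(x)=\exp(j\operatorname{Re}x)$. Discs are open, and ZCG means zero-mean, circularly symmetric Gaussian.

\section{System model}\label{sec:system}

There are $K\ge3$ equispaced wavelengths with independent complex inputs $X_1,\ldots,X_K$. Receiver $i$ observes only
\begin{align}\label{model}
Y_i=X_i+Z_i+N_i,\qquad
Z_i=\epsilon\sum_{\substack{k+l-m=i\\ k\ne i,\ l\ne i}}X_kX_lX_m^*,
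\end{align}
where $(k,l,m)$ ranges over $\{1,\ldots,K\}^3$, $\epsilon>0$, and the $N_i$ are independent ZCG noises of variance $\pase$. The sum contains the FWM terms of a dispersionless first-order perturbation model (cf.~\cite{taghavi06}). The excluded terms are self- and cross-phase modulation. For $K=3$,
\begin{align}\label{three}
Z_1=\epsilon X_2^2X_3^*,\qquad Z_2=2\epsilon X_1X_2^*X_3,\qquad Z_3=\epsilon X_1^*X_2^2,
\end{align}
which is the channel of \cite{agrell15}. As in that paper, we study the model at all powers, although its physical derivation requires weak nonlinearity.

Dividing all signals by $\sqrt{\pase}$ replaces $P$ by $P/\pase$ and $\epsilon$ by $\epsilon\pase$. We therefore take $\pase=1$ from now on, and we assume $P\ge2$. Unless stated otherwise, $c$ denotes a positive constant that depends only on $\epsilon$ and may change from line to line.

\section{Behavioral models in multiuser communications}\label{sec:behav}

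User 1 is the primary user, and the others are interferers. The classification in \cite{agrell15} is as follows.
\begin{itemize}
\item[(a)] The interferers keep their distributions, whatever user 1 does.
\item[(b)] The interferers rescale fixed distributions to the power of user 1.
\item[(c)] The interferers use the distribution of user 1.
\end{itemize}
Our subject is model (c), which also underlies \cite{essiambre10,taghavi06}. To analyze it, we pass through a more general setting, in which all users have power $P$ and the interferers share a distribution $f$ that may differ from that of user 1. Distributions need not have densities, and they may depend arbitrarily on $P$.

\section{Information theory}\label{sec:info}

Under model (c), the achievable rate of the primary user is defined as in \cite{agrell15} by
\begin{align*}
C_1(P)=\sup_f I(X_1;Y_1),
\end{align*}
where all inputs have distribution $f$ and $\E[|X_i|^2]=P$. We also need the rate of a distribution on the linear channel,
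\begin{align*}
R(f)=I(X;X+N),
\end{align*}
where $X\sim f$ and $N$ is independent unit-variance ZCG noise.

Every term of $Z_1$ has $k,l\ge2$ and $m>\max(k,l)$. Hence $Z_1$ is independent of $X_1$, and conditioning on it as in \cite[Lemma~1]{agrell15} gives
\begin{align}\label{genie}
I(X_1;Y_1)\le R(f_{X_1})\le\log_2(1+P).
\end{align}
Since $|X-[X]|^2\le1/2$, we also have
\begin{align}\label{quant}
R(f)\le H([X])+I(X;X+N\,|\,[X])\le H([X])+1.
\end{align}

Three standard entropy bounds will be used. For an integer-valued variable $A$ and a complex variable $Y$ with density $f_Y$,
\begin{gather}
H(A)\le\log_2(1+\E|A|)+3,\label{intent}\\
-\log_2\int_\C f_Y^2\ \le\ h(Y)\ \le\ 2\log_2\E|Y|+4.\label{diffent}
\end{gather}
The lower bound is Jensen's inequality. The upper bounds follow from the maximum-entropy principle \cite[Ch.~12]{cover06}, with a geometric distribution for $|A|$ and a density proportional to $e^{-\lambda|y|}$ for $Y$.

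\section{Upper bounds}\label{sec:upper}

The output $Y_1$ has at most about $3\log_2P$ bits of entropy. We will show that, when $K$ and $R(f)$ are large, the interference takes up about $3R(f)$ of them. The proof rests on an estimate for products of three independent variables, and we begin with a decomposition needed for that estimate. For a measure $\mu$ on $\C$, let $Q_\mu(r)$ be the supremum of $\mu$ over all discs of radius $r$.

\begin{lemma}\label{lem:split}
Let $n\ge2$ and $L\ge1$ be integers, and let $\mu$ be a probability measure with $Q_\mu(1)\le1/(nL)$. Then there are probability measures $\mu^1,\ldots,\mu^n$ with average $\mu$, and finite radii $r^1,\ldots,r^{n-1}\ge1$, such that whenever $a<b$,
\begin{itemize}
\item[(i)] $\mu^a$ is carried by $L$ discs of radius $2r^a$, and
\item[(ii)] $Q_{\mu^b}(r^a)\le1/L$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Put $\tau=1/(nL)$. We remove $(n-1)L$ pieces of mass $\tau$ from $\mu$, one at a time. If $\nu$ is what remains before step $k$, let $\rho_k=\sup\{r:Q_\nu(r)\le\tau\}$. Then $\rho_k\ge1$, and $\rho_k$ is finite because $\nu$ has mass greater than $\tau$. As discs are open, $Q_\nu(\rho_k)\le\tau$. Some disc of radius $2\rho_k$ has $\nu$-mass greater than $\tau$. The $k$th piece is the restriction of $\nu$ to this disc, scaled down to mass $\tau$. The sequence $\rho_k$ is nondecreasing.

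For $a<n$, let $\mu^a$ be $n$ times the sum of the $a$th group of $L$ consecutive pieces, and let $r^a=\rho_{aL}$. Let $\mu^n$ be $n$ times the final remainder. Property (i) is immediate. For $b>a$, the measure $\mu^b/n$ is dominated by what remains before step $aL$, which gives (ii).
\end{IEEEproof}

Given probability measures $\mu_1,\mu_2,\mu_3$ on $\C$, let $\Delta_i$ be the difference of two samples from $\mu_i$, with all six samples independent, and define
\begin{align}\label{phi}
\Phi(\xi;\mu_1,\mu_2,\mu_3)=\E[\chi(\xi\Delta_1\Delta_2\Delta_3)]
=\E\left|\int\chi(\xi x\Delta_2\Delta_3)\,d\mu_1(x)\right|^2.
\end{align}
The last form and its two symmetric versions show that $0\le\Phi\le1$, and that both $\Phi$ and $\sqrt\Phi$ are convex in each $\mu_i$ separately.

The next lemma is the main estimate. It needs no assumption on the diameter or regularity of the measures. The use of differences between nearby points is borrowed from elementary sum-product arguments \cite{solymosi05,bradshaw21}. Related estimates are known for products of two differences in finite sets \cite{roche15} and for the pointwise Fourier decay of products \cite{orponen23}, but we do not use them.

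\begin{lemma}\label{lem:moment}
Suppose that $Q_{\mu_i}(1)\le\beta_i$ for $i=1,2,3$, and let $\beta=\max_i\beta_i$. If $\Xi$ is ZCG with variance $v>0$, then
\begin{align*}
\E\big[\Phi(\Xi;\mu_1,\mu_2,\mu_3)^{21}\big]\le c\,(\beta_1\beta_2\beta_3+\beta^7),
\end{align*}
where, here and in the proof, $c$ depends only on $v$.
\end{lemma}

\begin{IEEEproof}
Abbreviate $\Phi(\xi)=\Phi(\xi;\mu_1,\mu_2,\mu_3)$. We first show that, for every integer $n\ge24$ with $2n^6\beta\le1$,
\begin{align}\label{level}
\Pr\{\sqrt{\Phi(\Xi)}\ge24/n\}\le c\,n^{28}\beta_1\beta_2\beta_3.
\end{align}

\emph{Step 1: Splitting.} Let $B_i=\lfloor1/(n^6\beta_i)\rfloor\ge2$. Define integers $L_{i,t}$ by $L_{i,3}=1$ and, for $t=3,2,1$,
\begin{align*}
\frac{L_{i,t-1}}{L_{i,t}}=\begin{cases}B_i,&t=i,\\ n^2,&t\ne i.\end{cases}
\end{align*}
Thus $L_{i,0}=n^4B_i\le1/(n^2\beta_i)$. Apply Lemma~\ref{lem:split} to $\mu_i$ with $L=L_{i,2}$, obtaining parts $\mu_i^a$ and radii $r_i^a$. Each part has $Q(1)\le n\beta_i\le1/(nL_{i,1})$. We can therefore apply the lemma again to $\mu_i^a$ with $L=L_{i,1}$, obtaining parts $\mu_i^{a,a'}$ and radii $r_i^{a,a'}$. These parts have $Q(1)\le n^2\beta_i\le1/L_{i,0}$.

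Call $(\mathbf a,\mathbf b)$ a \emph{diagonal pair} if $\mathbf a,\mathbf b\in\{1,\ldots,n\}^3$ and $\mathbf b-\mathbf a$ is a positive multiple of $(1,1,1)$. A \emph{configuration} consists of two diagonal pairs $(\mathbf a,\mathbf b)$ and $(\mathbf a',\mathbf b')$. There are at most $n^8$ configurations. For each of them, set
\begin{gather*}
\nu_{i,1}=\mu_i^{a_i,a_i'},\qquad \nu_{i,2}=\mu_i^{a_i,b_i'},\qquad \nu_{i,3}=\mu_i^{b_i},\\
r_{i,0}=1,\qquad r_{i,1}=r_i^{a_i,a_i'},\qquad r_{i,2}=r_i^{a_i},\qquad r_{i,3}=\infty.
\end{gather*}
By Lemma~\ref{lem:split}, for $i,t\in\{1,2,3\}$,
\begin{align}\label{cover}
\nu_{i,t}\text{ is carried by $L_{i,t}$ discs of radius }2r_{i,t},\qquad
Q_{\nu_{i,t}}(r_{i,t-1})\le1/L_{i,t-1}.
\end{align}
In particular, some disc of radius $2r_{i,2}$ has $\nu_{i,2}$-mass at least $1/L_{i,2}>1/L_{i,1}$, so $r_{i,1}<2r_{i,2}$. The products $\rho_t=r_{1,t}r_{2,t}r_{3,t}$ hence satisfy $1=\rho_0\le\rho_1\le8\rho_2$.

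\emph{Step 2: Many configurations are active.} Say that a configuration is \emph{active} at $\xi$ if
\begin{align*}
\Phi(\xi;\nu_{1,t},\nu_{2,t},\nu_{3,t})\ge36/n^2,\qquad t=1,2,3.
\end{align*}
The grid $\{1,\ldots,n\}^3$ is covered by at most $3n^2$ lines parallel to $(1,1,1)$. Any set of at least $6n^2$ grid points therefore contains at least $n^2$ diagonal pairs.

Suppose that $\sqrt{\Phi(\xi)}\ge24/n$. By convexity, the average over $\mathbf a$ of $\Phi(\xi;\mu_1^{a_1},\mu_2^{a_2},\mu_3^{a_3})^{1/2}$ is at least $24/n$. Its terms are at most one, so at least $12n^2$ of them are at least $12/n$. For each such $\mathbf a$, the same argument applied to the second splitting gives at least $6n^2$ points $\mathbf a'$ with a value of at least $6/n$. Taking diagonal pairs at both stages, we find at least $n^4$ configurations that are active at $\xi$.

\emph{Step 3: Each configuration is rarely active.} Fix a configuration. Using the discs in \eqref{cover}, partition a set carrying $\nu_{i,t}$ into at most $L_{i,t}$ cells of diameter at most $4r_{i,t}$. Draw a cell according to $\nu_{i,t}$, draw two independent samples from $\nu_{i,t}$ conditioned on this cell, and let $D_{i,t}$ be their difference. Take the nine variables $D_{i,t}$ to be independent. Each has a nonnegative characteristic function, and $|D_{i,t}|\le4r_{i,t}$. Within a cell of mass $\theta$, a disc of radius $r_{i,t-1}$ has conditional probability at most $1/(\theta L_{i,t-1})$. Averaging over the cells gives
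\begin{align}\label{small}
\Pr\{|D_{i,t}-z|<r_{i,t-1}\}\le L_{i,t}/L_{i,t-1}\qquad\text{for all }z\in\C.
\end{align}

Let $V_t=D_{1,t}D_{2,t}D_{3,t}$, and let $\A_t$ be the event that $|D_{i,t}|\ge r_{i,t-1}$ for both $i\ne t$. By \eqref{small}, $\A_t$ fails with probability at most $2/n^2$. The function
\begin{align*}
F_t(\xi)=\E[1_{\A_t}\chi(\xi V_t)]
\end{align*}
is nonnegative, as is seen by averaging over $D_{t,t}$ first. Convexity over the cells gives $\E[\chi(\xi V_t)]\ge\Phi(\xi;\nu_{1,t},\nu_{2,t},\nu_{3,t})$. Thus $F_t(\xi)\ge n^{-2}$ for all three $t$ when the configuration is active at $\xi$. With $V=V_1+V_2+V_3$ and $\A=\A_1\cap\A_2\cap\A_3$, Markov's inequality yields
\begin{align}\label{markov}
\Pr\{\text{active at }\Xi\}\le n^6\,\E[F_1(\Xi)F_2(\Xi)F_3(\Xi)]
=n^6\,\E\big[1_\A e^{-v|V|^2/4}\big].
\end{align}

Let $u\ge1$. On $\A_t$, and given the other two factors of $V_t$, the condition $|V_t-z|<u\rho_{t-1}$ confines $D_{t,t}$ to a disc of radius $ur_{t,t-1}$. This disc is covered by $cu^2$ discs of radius $r_{t,t-1}$, so \eqref{small} gives
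\begin{align}\label{onestage}
\Pr\{\A_t,\ |V_t-z|<u\rho_{t-1}\}\le cu^2/B_t.
\end{align}
Since $|V_t|\le64\rho_t$ and $1\le\rho_1\le8\rho_2$, the event $|V|<u$ implies
\begin{align*}
|V_1+V_2+V_3|<u\rho_0,\qquad |V_2+V_3|<65u\rho_1,\qquad |V_3|<584u\rho_2.
\end{align*}
Apply \eqref{onestage} to the first condition given the variables with $t=2,3$, then to the second given those with $t=3$, and then to the third. The result is
\begin{align*}
\Pr\{\A,\ |V|<u\}\le\frac{cu^6}{B_1B_2B_3}\le c\,u^6n^{18}\beta_1\beta_2\beta_3.
\end{align*}
Summing over $u=1,2,\ldots$ with weights $e^{-v(u-1)^2/4}$ bounds \eqref{markov} by $cn^{24}\beta_1\beta_2\beta_3$. The expected number of active configurations is then at most $cn^{32}\beta_1\beta_2\beta_3$, and Step 2 gives \eqref{level}.

\emph{Step 4: Summation.} Let $n_k=24\cdot2^k$, and let $k_0$ be the least $k\ge1$ with $2n_k^6\beta>1$. Then
\begin{align*}
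\E[\Phi(\Xi)^{21}]\le\sum_{1\le k<k_0}2^{-42(k-1)}\Pr\{\sqrt{\Phi(\Xi)}\ge2^{-k}\}+2^{-42(k_0-1)}.
\end{align*}
By \eqref{level}, the sum is at most $c\beta_1\beta_2\beta_3$. By the choice of $k_0$, the last term is at most $c\beta^7$.
\end{IEEEproof}

The terms of $Z_1$ share variables and are not independent. To isolate some of them, we use a progression-free set, in the manner of Ruzsa and Szemer\'edi \cite{ruzsa78}. Let $S$ consist of the $1024$ integers with ten ternary digits, each $0$ or $1$, and let $T=\max S=(3^{10}-1)/2$. Comparing digits shows that $s'+s''=2s$ in $S$ only if $s=s'=s''$. To each $s\in S$, assign the \emph{triple} of users
\begin{align*}
k_s=2T+2-2s,\qquad l_s=2T+3+s,\qquad m_s=4T+4-s.
\end{align*}
These indices lie in the disjoint intervals $[2,2T+2]$, $[2T+3,3T+3]$, and $[3T+4,4T+4]$, and $4T+4=K_0$. Moreover,
\begin{align}\label{match}
k_s+l_{s'}-m_{s''}=1\quad\Longleftrightarrow\quad s=s'=s''.
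\end{align}

\begin{lemma}\label{lem:weyl}
Let $K\ge K_0$. Let $X_2,\ldots,X_K$ be independent with finite powers, and suppose that the distribution of $X_i$ has $Q(1)\le\beta_i$. For any $S'\subset S$ with $84$ elements,
\begin{align*}
h(Z_1+N_1)\ge-\frac1{84}\sum_{s\in S'}\log_2\Big(\beta_{k_s}\beta_{l_s}\beta_{m_s}+\max(\beta_{k_s},\beta_{l_s},\beta_{m_s})^7\Big)-c.
\end{align*}
\end{lemma}

\begin{IEEEproof}
We use Weyl differencing. Form the three blocks $(X_{k_s})_{s\in S'}$, $(X_{l_s})_{s\in S'}$, and $(X_{m_s})_{s\in S'}$, and condition on all other inputs. Applying the Cauchy--Schwarz inequality once for each block bounds the eighth power of the modulus of the conditional mean of $\chi(\xi Z_1)$ by $\E[\chi(\xi\tilde Z)]$. Here $\tilde Z$ is the alternating sum of the eight values of $Z_1$ obtained from two independent copies of each block.

A monomial cancels in $\tilde Z$ unless it contains a variable from every block. In such a monomial, the conjugated variable has the largest index and so comes from the third block. By \eqref{match},
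\begin{align*}
\tilde Z=2\epsilon\sum_{s\in S'}(X_{k_s}-X_{k_s}')(X_{l_s}-X_{l_s}')(X_{m_s}-X_{m_s}')^*,
\end{align*}
where primes denote the copies. This expression does not involve the conditioned inputs, and its terms are independent. Therefore
\begin{align*}
|\E[\chi(\xi Z_1)]|^8\le\prod_{s\in S'}\Phi_s(2\epsilon\xi),
\end{align*}
where $\Phi_s$ is \eqref{phi} for the distributions of $X_{k_s}$, $X_{l_s}$, and $X_{m_s}^*$.

Let $\Xi$ be ZCG with variance $2$, and let $Z_1'$ be an independent copy of $Z_1$. By H\"older's inequality,
\begin{align*}
2\pi\int_\C f_{Z_1+N_1}^2=\E\big[e^{-|Z_1-Z_1'|^2/2}\big]=\E[\chi(\Xi(Z_1-Z_1'))]
\le\E\prod_{s\in S'}\Phi_s(2\epsilon\Xi)^{1/4}
\le\prod_{s\in S'}\big(\E[\Phi_s(2\epsilon\Xi)^{21}]\big)^{1/84}.
\end{align*}
Lemma~\ref{lem:moment} and \eqref{diffent} complete the proof.
\end{IEEEproof}

Lemma~\ref{lem:weyl} is governed by the most probable disc, whereas $R(f)$ is an average. The two can be far apart for a nonuniform constellation. In the next proof, we first reveal roughly how probable each transmitted symbol is, and then choose the $84$ triples.

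\begin{theorem}\label{th:trade}
Let $K\ge K_0$. If all users have power $P$ and the interferers have a common distribution $f$, then, for any distribution of $X_1$,
\begin{align*}
I(X_1;Y_1)+3R(f)\le3\log_2P+4\log_2K+c.
\end{align*}
\end{theorem}

\begin{IEEEproof}
Let $X\sim f$, $p(z)=\Pr\{[X]=z\}$, and $\ell=\lceil\log_2P\rceil$. Define the \emph{level} of $X$ as
\begin{align*}
J=\min\big(\ell,\lfloor-\log_2p([X])\rfloor\big).
\end{align*}
The weights $u(z)=P^{-1}(1+|z|^2/P)^{-2}$ have a sum of at most $c$ over $\Z[j]$, and at $z=[X]$,
\begin{align*}
-\log_2p(z)\le J+1+\log_2\Big(1+\frac{u(z)}{p(z)}\Big)+2\log_2\Big(1+\frac{|z|^2}P\Big).
\end{align*}
By Jensen's inequality, the last two terms have bounded means. Together with \eqref{quant}, this gives
\begin{align}\label{RJ}
R(f)\le\E[J]+c.
\end{align}
If $\E[J]<2\ell/3$, the theorem follows from \eqref{genie} and \eqref{RJ}. We assume from now on that $\E[J]\ge2\ell/3$, and we claim that
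\begin{align}\label{claim}
h(Z_1+N_1)\ge3\E[J]-c.
\end{align}

\emph{Step 1: Strong triples.} Let $J_i$ be the level of $X_i$, and let $\mathbf J$ collect the levels of the $3072$ users in the triples. Call a user \emph{strong} if $J_i\ge\ell/3$, and a triple strong if all its members are. Let $w=\Pr\{J<\ell/3\}$, and let $J_+$ be distributed as $J$ given $J\ge\ell/3$. From $2\ell/3\le\E[J]\le(1-w)\E[J_+]+w\ell/3$ and $2\ell/3\le\E[J_+]\le\ell$, we get
\begin{align}\label{gain}
w\le1/2,\qquad \E[J_+]\ge\E[J]+w\ell/3.
\end{align}
The number of strong triples is binomial, with mean $\lambda=1024(1-w)^3\ge128$ and variance at most $3w\lambda$. By Chebyshev's inequality, the probability $g$ that there are fewer than $85$ satisfies
\begin{align}\label{fail}
g\le\frac{3w\lambda}{(\lambda-84)^2}\le\frac{384w}{44^2}\le\frac w5.
\end{align}

\emph{Step 2: Conditioning on the levels.} Write $\pi_t=\Pr\{J=t\}$ and $\iota_i=-\log_2\pi_{J_i}$, so that $\iota_i\ge0$ and $\E[\iota_i]=H(J)$. Given $\mathbf J$, the inputs remain independent, and each value of $[X_i]$ has probability at most $2^{\iota_i-J_i}$. A unit disc meets at most nine rounding cells, so we may take $\beta_i=9\cdot2^{\iota_i-J_i}$.

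A strong user has $7J_i\ge J_i+2\ell$, which is at least the sum of the levels in its triple. For a strong triple, the argument of the logarithm in Lemma~\ref{lem:weyl} is thus at most $c\,2^{\sum(7\iota_i-J_i)}$, with the sum taken over the triple. For any choice of $84$ strong triples, the entropy of $Z_1+N_1$ given the realized value of $\mathbf J$ is consequently at least
\begin{align}\label{cond}
\frac1{84}\sum_{\text{chosen users}}J_i-\frac1{12}\sum_{\text{all 3072 users}}\iota_i-c.
\end{align}
This entropy is always at least $h(N_1)>0$, so \eqref{cond} remains valid if no triples are chosen.

\emph{Step 3: Choosing the triples.} If there are fewer than $85$ strong triples, choose none. Otherwise, take the first $85$ and discard, of the first two, one with the smaller $J_{k_s}$. Let $\Gamma=\E|J-J'|$ and $\Gamma_+=\E|J_+-J_+'|$, where primes denote independent copies. Then $\Gamma\le\Gamma_++2w\ell$.

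Given which users are strong, their levels are independent copies of $J_+$, and the larger of two such copies has mean $\E[J_+]+\Gamma_+/2$. Given that triples are chosen, the first term of \eqref{cond} therefore has mean $3\E[J_+]+\Gamma_+/168$, and this mean is at most $3\ell$. Conditioning does not increase entropy, so \eqref{gain}--\eqref{cond} yield
\begin{align*}
h(Z_1+N_1)&\ge3\E[J_+]+\Gamma_+/168-3\ell g-256H(J)-c\\
&\ge3\E[J]+2w\ell/5+\Gamma_+/168-256H(J)-c\\
&\ge3\E[J]+\Gamma/168-256H(J)-c.
\end{align*}
By \eqref{intent}, $H(J)\le H(J-J')\le\log_2(1+\Gamma)+3$. Since $\Gamma/168-256\log_2(1+\Gamma)$ is bounded below for $\Gamma\ge0$, the claim \eqref{claim} follows.

\emph{Step 4: The output entropy.} There are at most $K^2$ terms in $Z_1$. In each, $X_m$ is independent of $X_kX_l$, so $\E|X_kX_lX_m^*|\le P^{3/2}$. Hence $\E|Y_1|\le cK^2P^{3/2}$, and \eqref{diffent} gives $h(Y_1)\le3\log_2P+4\log_2K+c$. Finally, $I(X_1;Y_1)=h(Y_1)-h(Z_1+N_1)$, and the theorem follows from \eqref{RJ} and \eqref{claim}.
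\end{IEEEproof}

\begin{theorem}\label{th:upper}
Under model (c), for $K\ge K_0$,
\begin{align*}
C_1(P)\le\tfrac34\log_2P+\log_2K+c.
\end{align*}
\end{theorem}

\begin{IEEEproof}
Now $X_1\sim f$, so $R(f)\ge I(X_1;Y_1)$ by \eqref{genie}. The left-hand side in Theorem~\ref{th:trade} is thus at least $4I(X_1;Y_1)$.
\end{IEEEproof}

\section{Lower bounds}\label{sec:lower}

For three users, each interference term is a single product. The receiver in \cite{agrell15} detects this product and subtracts it, which PSK makes easy because products of PSK symbols lie on a PSK constellation. We keep this receiver, but use a multiplicative group that extends over the whole plane.

\begin{theorem}\label{th:three}
For $K=3$, there is a common distribution of power $P$ such that
\begin{align*}
I(X_i;Y_i)\ge\log_2(1+P)-cP^{-1/5}\log_2P,\qquad i=1,2,3.
\end{align*}
\end{theorem}

\begin{IEEEproof}
Let $\delta=2\pi/\lceil2\pi P^{3/5}\rceil\le1$ and $\mathcal G=\{e^{\delta(a+jb)}:a,b\in\Z\}$. This set is closed under multiplication and conjugation. Any $\gamma\in\mathcal G$ is at distance at least $\delta|\gamma|/2$ from the other points, because both $1-e^{-\delta}$ and $2\sin(\delta/2)$ are at least $\delta/2$.

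Let $G$ be ZCG with unit variance. Obtain $\tilde G\in\mathcal G$ by rounding $\ln|G|$ and $\arg G$ down to multiples of $\delta$. Then $|G|/e\le|\tilde G|\le|G|$ and $|G-\tilde G|\le2\delta|G|$. Let $f$ be the distribution of $X=A\tilde G$, where $A\ge\sqrt P$ is chosen to give power $P$. Estimating $G$ by $(X+N)/A$ and using the Gaussian maximum-entropy bound,
\begin{align}\label{Rpolar}
R(f)\ge I(G;X+N)\ge-\log_2(4\delta^2+1/P)\ge\log_2(1+P)-cP^{-1/5}.
\end{align}

By \eqref{three}, $Z_i$ lies in $\epsilon A^3\mathcal G$ for $i=1,3$ and in $2\epsilon A^3\mathcal G$ for $i=2$. It is the unique point of this set nearest to $Y_i$, unless the event $\mathcal E=\{|X_i+N_i|\ge\delta|Z_i|/4\}$ occurs. Since $\E[|G|^{-4/3}]$ is finite, $\E[|Z_i|^{-2/3}]\le c/P$. The inequalities of Markov and H\"older give
\begin{align*}
\eta=\Pr\{\mathcal E\}\le2\delta^{-1/2}\,\E\big[|X_i+N_i|^{1/2}|Z_i|^{-1/2}\big]
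\le2\delta^{-1/2}(1+P)^{1/4}(c/P)^{3/4}\le cP^{-1/5}.
\end{align*}
The point $Z_i$ is specified by one of $2\pi/\delta$ phases and by an integer ring index, whose mean absolute value is at most $c/\delta$. Given $\mathcal E$, this mean is at most $c/(\delta\eta)$. By \eqref{intent},
\begin{align*}
H(Z_i|Y_i)\le H(1_{\mathcal E})+\eta\Big(\log_2\frac{2\pi}\delta+\log_2\Big(1+\frac c{\delta\eta}\Big)+3\Big)\le cP^{-1/5}\log_2P.
\end{align*}
Finally, $Y_i-Z_i=X_i+N_i$, so
\begin{align*}
I(X_i;Y_i)\ge I(X_i;Y_i,Z_i)-H(Z_i|Y_i)\ge R(f)-H(Z_i|Y_i).
\end{align*}
This step does not need $Z_i$ to be independent of $X_i$, so it covers user 2 as well. Inserting \eqref{Rpolar} proves the theorem.
\end{IEEEproof}

With more users, the interference is a sum of products, and we turn to a ring. Confining interference to a lattice is a standard technique for linear channels \cite{etkin09}, and Jafarian and Vishwanath \cite{jafarian10} removed polynomial interference by modular reduction in deterministic channels. The point of the following construction is the scale of the lattice, which makes the signal and the interference occur with coprime integer coefficients.

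\begin{theorem}\label{th:lattice}
For every $K\ge3$, there is a common distribution of power $P$ such that
\begin{align*}
I(X_i;Y_i)\ge\tfrac34\log_2P-c,\qquad i=1,\ldots,K.
\end{align*}
Neither the distribution nor $c$ depends on $K$.
\end{theorem}

\begin{IEEEproof}
Let $q$ be the largest positive integer with $(\epsilon+3)^3q^8\le6\epsilon P$. If there is none, then $P\le c$ and the bound is trivial. Set
\begin{align*}
M=2q\lceil\epsilon q^2/2\rceil+1,\qquad d=\sqrt{M/(\epsilon q)}.
\end{align*}
Then $M$ is odd and coprime to $q$. Also $\epsilon q^3\le M\le(\epsilon+3)q^3$, so $d\ge q$.

Let $U$ be uniform on the $M^2$ Gaussian integers with both coordinates at most $(M-1)/2$ in absolute value. The power of $dU$ is less than $d^2M^2/6=M^3/(6\epsilon q)\le P$. Take $X=d(U+MB)$, where $B$ is an independent, zero-mean integer variable whose variance brings the power to exactly $P$.

All inputs lie in $d\,\Z[j]$, so $Z_i\in\epsilon d^3\Z[j]$. Since $q\epsilon d^2=M$, we have $qZ_i/d\in M\Z[j]$, and hence
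\begin{align*}
[qY_i/d]\equiv qU_i+[qN_i/d]\pmod M.
\end{align*}
As $q$ is invertible modulo $M$, the output and $[qN_i/d]$ together determine $U_i$. Therefore
\begin{align*}
I(X_i;Y_i)\ge I(U_i;Y_i)\ge2\log_2M-H([qN_i/d]).
\end{align*}
The last entropy is bounded, by \eqref{intent} and $q\le d$. Moreover, $2\log_2M\ge6\log_2q-c\ge\frac34\log_2P-c$.
\end{IEEEproof}

The proof uses only that $Z_i/\epsilon$ is a homogeneous cubic in the inputs and their conjugates, with coefficients in $\Z[j]$. Theorem~\ref{th:lattice} thus remains true if self- and cross-phase modulation are restored in \eqref{model}.

The last construction matches Theorem~\ref{th:trade}.

\begin{theorem}\label{th:qam}
For every $K\ge3$ and $r\in[2/3,1]$, there are a common interferer distribution $f$ and a distribution of $X_1$, both of power $P$, such that
\begin{align*}
R(f)\ge r\log_2P-c,\qquad I(X_1;Y_1)\ge3(1-r)\log_2P-c.
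\end{align*}
\end{theorem}

\begin{IEEEproof}
Let $M$ be the least odd integer with $M\ge P^{r/2}$, and define $U$ from $M$ as above. Let $f$ be the distribution of $dU$, where $d^2=6P/(M^2-1)\ge\frac23P^{1-r}$. Rounding gives $R(f)\ge2\log_2M-H([N/d])\ge r\log_2P-c$.

Let $X_1$ be uniform on an axis-parallel square of side $b=\min(\epsilon d^3,\sqrt P)$, translated to have power $P$. Reducing $Y_1$ modulo $\epsilon d^3\Z[j]$ removes $Z_1$. The reduced output has entropy at least $\log_2b^2$, and its entropy given $X_1$ is at most $h(N_1)$. Hence $I(X_1;Y_1)\ge\log_2b^2-\log_2\pi e\ge3(1-r)\log_2P-c$.
\end{IEEEproof}

\section{Results}\label{sec:results}

\subsection{Behavioral model (c)---three users}

Theorem~\ref{th:three} and \eqref{genie} give
\begin{align*}
0\le\log_2(1+P)-C_1(P)\le cP^{-1/5}\log_2P,
\end{align*}
which is the first line of \eqref{main}. The upper bound of \cite{agrell15} is thus asymptotically exact, and one distribution lets all three users approach it at once. For comparison, a circle of radius $\sqrt P$ meets $O(\sqrt P)$ rounding cells. By \eqref{genie} and \eqref{quant}, the PSK lower bound of \cite{agrell15} is therefore at most $\frac12\log_2P+O(1)$.

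\subsection{Behavioral model (c)---many users}

For $K\ge K_0$, Theorems~\ref{th:upper} and \ref{th:lattice} give
\begin{align*}
\tfrac34\log_2P-c\le C_1(P)\le\tfrac34\log_2P+\log_2K+c,
\end{align*}
which is the second line of \eqref{main}. Since Theorem~\ref{th:lattice} covers every user, the same bounds hold for $\sup_f\min_iI(X_i;Y_i)$. The unbounded growth found in \cite{agrell15} thus persists for any number of users, but the full pre-log does not.

\subsection{Different distributions for the primary user and the interferers}

Fix $K\ge K_0$, let all powers equal $P$, and let the interferers share a distribution $f$. By Theorems~\ref{th:trade} and \ref{th:qam} and \eqref{genie}, if $R(f)$ is required to have a pre-log of at least $r\in[0,1]$, then the largest pre-log of the primary user is
\begin{align*}
\min\{1,\,3(1-r)\}.
\end{align*}
The endpoints agree with the two outcomes that \cite{agrell15} found for three users under model (b): no loss with quaternary PSK interferers ($r=0$), and no growth with Gaussian interferers ($r=1$). Between them, suitably chosen interferer formats cost the primary user no pre-log up to $r=2/3$. Model (c) corresponds to the fixed point $r=3(1-r)$.

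\section{Conclusions and discussion}\label{sec:conc}

Under a common input distribution, the high-power rate of the edge user in \eqref{model} depends on the number of users. With three users, a multiplicative constellation makes the interference removable at a vanishing cost. With at least $K_0$ users, the pre-log is $3/4$, and a suitably scaled square constellation is optimal to within a constant.

The threshold $K_0$ comes from the proof and is far above the channel count of a practical link. For $4\le K<K_0$, we have shown only that $C_1(P)$ lies between $\frac34\log_2P-c$ and $\log_2(1+P)$. The converse concerns the edge user and the single-letter rate defined in \cite{agrell15}. It does not bound the capacity region when receivers can exploit the other users' codebooks. Finally, the lattice schemes rely on exact knowledge of $\epsilon$ and on phase matching, and \eqref{model} does not conserve energy. The results describe this model, and we make no claim about the full propagation equation at high power.

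\end{document}
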